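# Uniform Robustness of Persuasion under Logit Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian persuasion is generically robust to small ignorance about the receiver's preferences, but how small the ignorance must be depends on the model. We show that this dependence nearly disappears on average if each action carries an independent, publicly known payoff shock with an exponential component of scale $\sigma$, such as a logit shock. Consider any finite model with sender utilities in $[0,1]$ and receiver utilities of range $R$. Ignorance $\delta\le\sigma$ causes an expected error of at most $C(\delta/\sigma)^{1/4}\log(2+(R+\sigma)/\delta)$, where $C$ does not depend on the prior or on the numbers of states and actions. The bound covers an ignorant modeler, a max-min sender and a regret-minimizing sender. For each of them, $1/4$ is the best possible exponent in a bound of this form. The dependence on $R$ cannot be dropped in general, but it can if the sender's utility is state-independent.

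## 1 Introduction

In Bayesian persuasion (Kamenica and Gentzkow, 2011), a sender commits to a way of disclosing information, and a receiver acts on what he learns. The sender's optimal policy typically leaves the receiver exactly indifferent, so it relies on precise knowledge of his preferences.

Gradwohl, Hu and Smorodinsky (2026), henceforth GHS, study what happens when the receiver's utilities are known only up to $\delta$. The ignorant party may be the modeler, a max-min sender, or a regret-minimizing sender. GHS prove that the three resulting errors vanish with $\delta$ in exactly the same models, and that these models are generic. They close with two warnings. First, no single $\delta$ delivers a given accuracy in all robust models, even when utilities are bounded. Second, genericity presupposes that preferences are randomly generated.

We ask whether the randomness in the second warning can remove the first. Suppose that each action has an idiosyncratic cost or benefit of scale $\sigma$, drawn before the game and known to everyone. Is the expected error small as soon as $\delta$ is small relative to $\sigma$, however large and degenerate the underlying model is? An example shows that the answer depends on the distribution of the shocks.

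**Example 1.** A buyer (the receiver) is indifferent among $2m$ suppliers in every state. A broker (the sender) earns $1$ if he picks one of the first $m$, and $0$ otherwise. Add an independent shock to the buyer's utility from each supplier. If the largest shocks in the two groups differ by less than $2\delta$, ignorance $\delta$ leaves the broker's payoff completely undetermined.

For uniform or Gaussian shocks of any fixed scale, both maxima concentrate at the same value, and the probability of this event tends to one as $m$ grows. For Gumbel (logit) shocks of scale $\sigma$, the difference of the maxima is logistic. The probability is then $\tanh(\delta/\sigma)$ for every $m$. $\square$

Information plays no part in the example. In a general model the sender chooses posteriors after seeing the shocks, and she seeks out ties. She may use many actions at once, and these compete for the same prior probability. The rarity of near-ties at a fixed belief therefore does not settle the question.

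Our main result is that logit shocks nevertheless give a bound that is uniform over all finite models, apart from a logarithm of the range of the receiver's utility. The rate is $(\delta/\sigma)^{1/4}$ (Theorem 1), and this exponent cannot be improved (Theorem 2).

Section 2 defines a gap that controls all three errors. Section 3 presents the two theorems. Section 4 shows that Gaussian shocks cost at most an extra factor of order $(\log|A|)^{1/8}$, where $A$ is the action set. It also shows that a state-independent sender enjoys the rate $(\delta/\sigma)^{1/2}$ for any range, and that for general senders some dependence on the range is necessary.

### 1.1 Related literature

The closest papers are GHS and Lipnowski, Ravid and Shishkin (2024), whose genericity theorem for tie-breaking GHS use. Their genericity results give no rate that is uniform across models.

Rates are known for receivers who best respond approximately. Gan, Han, Wu and Xu (2023) bound the leader's loss in a Stackelberg game by $\delta/\Delta$, where $\Delta$ is an inducibility gap. Chen and Lin (2023) and Lin and Chen (2024) give such bounds for persuasion, which also deteriorate with the smallest prior probability. Yang and Zhang (2024) study the computation of robust policies. Our bound involves neither an inducibility gap nor the prior, and it also covers approximate best replies (Remark 1).

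Averaging over a perturbation of a worst-case instance is the smoothed analysis of Spielman and Teng (2004). Beier and Vöcking (2006) use it to control near-ties in discrete optimization, and Ananthakrishnan, Dagan and Yang (2025) use it to put Stackelberg games in general position. Those estimates depend on the dimension. That exponential perturbations control near-ties in a single maximization, however many alternatives there are, is well known (Kalai and Vempala, 2005; Miller, Peng and Xu, 2013). In quantal-response persuasion (Feng, Ho and Tang, 2024) the logit shocks are hidden from the sender and so smooth her objective. Here she observes them and optimizes against them.

We borrow four techniques. Repairing obedience by mixing in a strictly obedient message appears in von Stengel and Zamir (2010) and in several of the papers above. The exponential penalty is from Plotkin, Shmoys and Tardos (1995). We bound persuasion values by prices, as in Dworczak and Martini (2019). Our lower bound rounds tensor products to random signs, as in Krivine (1979).

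## 2 Model and Preliminaries

A BP model consists of a finite state space $\Omega$, a full-support prior $\mu_0$, a finite action set $A$ with $|A|\ge2$, a receiver utility $u:A\times\Omega\to\mathbb R$, and a sender utility $v:A\times\Omega\to[0,1]$. We call $u$ the receiver's *type*. We write $u_a=u(a,\cdot)$, $v_a=v(a,\cdot)$ and $\langle f\rangle=\sum_\omega\mu_0(\omega)f(\omega)$. The *range* of $u$ is
$$R=\max_{a,\omega,\omega'}|u(a,\omega)-u(a,\omega')|.$$

A signal policy $\pi$ is a distribution over posteriors with mean $\mu_0$. Let $W(u,\pi)$ be the sender's expected utility when the receiver best responds and breaks ties in her favor. Let $V(u)=\max_\pi W(u,\pi)$.

Given a nonempty set $\Theta$ of types, a *max-min* policy maximizes $\inf_{u'\in\Theta}W(u',\pi)$. A *regret-minimizing* policy minimizes $\sup_{u'\in\Theta}[V(u')-W(u',\pi)]$. The set of policies is compact, $W$ is jointly upper semicontinuous, and both policies exist (GHS, Lemmas 1 and 3 and Proposition 1).

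**Definition 1.** Let $\operatorname{Ball}_\delta(u)$ be the closed sup-norm ball around $u$. The *robustness gap* is $\Gamma_\delta(u)=\overline V_\delta(u)-\underline V_\delta(u)$, where
$$\overline V_\delta(u)=\max_{u'\in\operatorname{Ball}_\delta(u)}V(u'),\qquad \underline V_\delta(u)=\max_\pi\inf_{u'\in\operatorname{Ball}_\delta(u)}W(u',\pi).$$

Both terms are upper semicontinuous in $u$, so $\Gamma_\delta$ is measurable. It controls the errors behind the continuity, MM-robustness and RM-robustness of GHS.

**Lemma 1.** Let $u,u'\in\Theta\subseteq\operatorname{Ball}_\delta(u)$. Let $\pi_1$ be max-min and $\pi_2$ regret-minimizing for $\Theta$. Each of the errors
$$|V(u')-V(u)|,\qquad |W(u',\pi_1)-V(u)|,\qquad |W(u',\pi_2)-V(u)|$$
is at most $2\Gamma_\delta(u)$ and at least $V(u)-V(u')$.

*Proof.* The numbers $V(u)$, $V(u')$ and $W(u',\pi_1)$ lie in $[\underline V_\delta,\overline V_\delta]$. A policy attaining $\underline V_\delta$ has regret at most $\Gamma_\delta$, so $W(u',\pi_2)\in[\underline V_\delta-\Gamma_\delta,\overline V_\delta]$. The lower bound holds because $W(u',\pi)\le V(u')$ for every $\pi$. ∎

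### 2.1 Shocks

For $c\in\mathbb R^A$, let $u+c$ be the type $(a,\omega)\mapsto u(a,\omega)+c_a$. It has the same range as $u$. The shocks are state-independent, whereas the ignorance in Definition 1 may depend on the state.

**Definition 2.** A random vector $c\in\mathbb R^A$ is a *$\sigma$-shock* if it is distributed as $\xi+\sigma Z$, where the $Z_a$ are independent standard exponential variables and $\xi$ is any random vector independent of $Z$.

Independent shocks qualify if they have an absolutely continuous density $f$ with $f+\sigma f'\ge0$. Indeed, $f+\sigma f'$ is then a density, and integration by parts shows that its convolution with the law of $\sigma Z_a$ is $f$. This covers the exponential, Gumbel, logistic and Laplace distributions of scale $\sigma$, which we call the *standard families*.

## 3 Robustness Is Uniform on Average

Throughout, $\rho=\delta/\sigma$, logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

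**Theorem 1.** For every BP model, every $\sigma$-shock $c$ and every $0<\delta\le\sigma$,
$$\mathbb E\,\Gamma_\delta(u+c)\le C\rho^{1/4}\log\Big(2+\frac{R+\sigma}{\delta}\Big).$$

For example, let $R\le1$, $\sigma\le1$ and $\alpha\le1/2$. Ignorance of order $\sigma\alpha^4/\log^4(2/(\sigma\alpha))$ then gives expected error at most $\alpha$ in every model.

**Theorem 2.** Let the shocks be i.i.d. of scale $\sigma$ from a standard family. There is an absolute constant $b_0>0$ such that, whenever $\rho\le b_0$, some BP model with $R\le\sigma\rho^{-3}$ and some $u'\in\operatorname{Ball}_\delta(u)$ satisfy
$$\Pr\big[V(u+c)-V(u'+c)\ge b_0\rho^{1/4}\big]\ge b_0.$$

In these models the logarithm in Theorem 1 is $O(\log(1/\rho))$. By Lemma 1, the exponent $1/4$ cannot be raised for any of the three errors, even if higher powers of the logarithm are allowed.

### 3.1 The Upper Bound

Condition on $\xi$, absorb it into $u$, and divide the receiver's utilities and $\delta$ by $\sigma$. We may thus assume that $\sigma=1$, $\delta\le1$, and the $c_a$ are independent standard exponentials.

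We replace the sender's problem by one in which obedience and feasibility are enforced by penalties. A *message* is a vector $x\in\mathbb R_+^\Omega$, where $x(\omega)$ is read as the probability of sending it in state $\omega$. Given a slack $s\in\mathbb R$, the *shortfall* of action $a$ at $x\neq0$ is
$$z_a(x)=\max_{b\ne a}\Big\{\frac{\langle x(u_b-u_a)\rangle}{\langle x\rangle}+c_b-c_a\Big\}-s.$$
The penalized payoff from recommending $a$ with message $x$ is
$$g_a(x)=\langle xv_a\rangle-\langle x\rangle\,\kappa(z_a(x)),\qquad \kappa(z)=(\max\{z,0\}/\delta)^2,$$
with $g_a(0)=0$. Since $\kappa\circ z_a$ is a convex function of the posterior, $g_a$ is concave. It is also continuous and positively homogeneous.

Fix $\epsilon\in(0,1/2]$ and put $P=\epsilon^{-1}\log(3+4R/\delta)\ge1/\epsilon$. For a profile of messages $X=(x_a)_{a\in A}$, define the *load* and the *price* of each state by
$$L=\sum_a(x_a+\epsilon x_a^2),\qquad q=e^{P(L-1-\epsilon)}.$$
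The objective is
$$J(X)=\sum_ag_a(x_a)-\langle q\rangle/P.$$

Let $F(c,s)$ be the maximum of $J$. Let $U_a(c,s)$ be its maximum subject to $x_a=0$. In this second problem $a$ is never recommended, but the receiver can still deviate to it. Since $J$ is strictly concave and tends to $-\infty$ at infinity, both maximizers are unique and continuous in $(c,s)$.

At the maximizer for $F$, put $p_a=\langle x_a\rangle$ and $\lambda_a=\kappa'(z_a(x_a))$, with $\lambda_a=0$ if $x_a=0$. Thus $\lambda_ap_a$ is the marginal value of slack for action $a$.

**Lemma 2.** Always $\sum_ap_a\le2$ and $\lambda_a\le2/\delta$. Moreover,
$$\Gamma_\delta(u+c)\le3\epsilon+\int_{-4\delta}^{2\delta}\sum_a\lambda_ap_a\,ds.$$

The proofs of Lemmas 2–5 are in Appendix A. To avoid a factor $|A|$, we charge each action's term to a weight, and show that the weights have bounded expected sum. Fix $s$. Let $c^{a\to0}$ be $c$ with its $a$-th coordinate set to zero, and define
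$$w_a(c)=F(c^{a\to0},s)+F(c,s)-2U_a(c,s).$$

**Lemma 3.** $\mathbb E\sum_aw_a\le4$.

Now fix also $a$ and the other shocks, and vary $t=c_a\ge0$. Write $\lambda_t$ and $p_t$ for the resulting values of $\lambda_a$ and $p_a$. The main step is that the weight at a single point $T$ controls the whole interval $[0,T]$.

**Lemma 4.** Let $w$ be the value of $w_a$ at $c_a=T$, and let $B=255P^2w/\epsilon$. Then $w\ge0$, and
$$\lambda_t\,(t-t')\,p_{t'}\le B\quad(0\le t'<t\le T),\qquad \lambda_t^2\,p_t\le4B/\delta^2\quad(0\le t\le T-1).$$

To see the idea, note that the message used at $t'$ has gained slack $t-t'$ at $t$. If prices have moved little in between, the sender can buy slack cheaply by mixing in that message. The proof shows that an action of small weight cannot move prices much anywhere on $[0,T]$.

**Lemma 5.** With $I_T=[T-2,T-1]\cap[0,\infty)$,
$$\int_{I_T}\lambda_tp_t\,dt\le C\log^2(2/\delta)\Big(B+\int_{I_T}p_t\,dt\Big).$$

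*Proof of Theorem 1.* For every measurable $f\ge0$,
$$\int_0^\infty e^{-T}\int_{I_T}f(t)\,dt\,dT=(e^{-1}-e^{-2})\int_0^\infty e^{-t}f(t)\,dt.$$
Integrate Lemma 5 against $e^{-T}dT$, average over the other shocks, and sum over $a$. Put $\ell=\log(2+(R+1)/\delta)$. By Lemmas 2 and 3, for every $s$,
$$\mathbb E\sum_a\lambda_ap_a\le C\log^2(2/\delta)\Big(\frac{P^2}{\epsilon}\,\mathbb E\sum_aw_a+\mathbb E\sum_ap_a\Big)\le\frac{C\ell^4}{\epsilon^3}.$$
Hence $\mathbb E\Gamma_\delta\le3\epsilon+C\delta\ell^4/\epsilon^3$. Take $\epsilon=\delta^{1/4}\ell$. If this exceeds $1/2$, the theorem follows instead from $\Gamma_\delta\le1$. ∎

**Remark 1.** The proof of Lemma 2 also applies to a receiver who may take any $2\delta$-optimal action. Theorem 1 therefore also bounds the expected difference between the sender's best-case and worst-case values against such a receiver.

### 3.2 The Lower Bound

The model behind Theorem 2 has $N$ pairs of nearly duplicate actions. With probability bounded away from zero, the shocks of exactly one pair differ by at most $1/N$. The sender can then induce both of its actions, using two messages that complement each other. The receiver's stakes within a pair are of order $1/N$, so an adverse change of size $\delta$ costs this policy an amount of order $N\delta$.

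The sender could instead combine messages from the other pairs, each of which has only one usable action. We arrange for this to cost an amount of order $N^{-1/3}$. The two costs balance when $N$ is of order $\delta^{-3/4}$, where both are of order $\delta^{1/4}$.

To prevent other policies from doing better, we add actions that give the sender nothing. Fix $\Omega$, $\mu_0$, numbers $H,M\ge1$ and $\gamma,\eta\in(0,1]$, and actions $a_j^e$ for $j\le N$ and $e=\pm1$. These actions come with sender utilities and a *core* receiver utility $\tilde u$ with $|\tilde u|\le1$. For each $j$, suppose we are given

- a set $\Omega_j\subseteq\Omega$;
- a finite set of functions $f:\Omega\to[-H,H]$, the *$j$-tests*;
- a set of nonzero messages, the *$j$-blocks*.

We require that every $j$-block $x$ satisfy $\langle xf\rangle\le0$ for every $j$-test $f$. We also require that its posterior $\mu$ satisfy $\mu(\Omega_j)\ge\mu(\Omega_i)+\gamma$ for all $i\ne j$.

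Add a *guard* action $a_{j,f}$, with sender utility $0$, for each $j$ and each $j$-test $f$. With $M_1=4M/\eta$ and $M_2=3HM_1/\gamma$, define
$$u(a_j^e,\cdot)=M_2\mathbf 1_{\Omega_j}+\tilde u(a_j^e,\cdot),\qquad u(a_{j,f},\cdot)=M_2\mathbf 1_{\Omega_j}+M_1(f-\eta).$$
This type has range $O(HM/(\eta\gamma))$.

**Lemma 6.** If $\|c\|_\infty\le M$, the type $u+c$ has the following properties.

1. At the posterior of a $j$-block, every best reply is $a_j^+$ or $a_j^-$.
2. Let $q:\Omega\to\mathbb R_+$. Suppose that whenever some $a_j^e$ is a best reply at a belief $\mu$, a convex combination $f$ of $j$-tests satisfies $\mathbb E_\mu[v(a_j^e,\cdot)-q]\le\mathbb E_\mu f$. Then $V(u+c)\le\langle q\rangle+2\eta$.

Appendix B proves the lemma and carries out the construction.

## 4 Gaussian Shocks, State Independence, and Unbounded Utilities

Example 1 shows that under Gaussian shocks the number of actions must enter the bound. It enters very slowly.

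**Corollary 1.** If the $c_a$ are independent $\mathcal N(0,\sigma^2)$ and $0<\delta\le\sigma$, then every BP model satisfies
$$\mathbb E\,\Gamma_\delta(u+c)\le C(\log|A|)^{1/8}\rho^{1/4}\log\Big(2+\frac{R+\sigma}\delta\Big).$$

Whether the range of $u$ matters depends on the sender's preferences.

**Proposition 1.** If $v$ does not depend on the state, then $\mathbb E\,\Gamma_\delta(u+c)\le4\sqrt\rho$ for every $u$, every $\sigma$-shock $c$ and every $\delta>0$.

**Proposition 2.** Let the shocks be i.i.d. of scale $\sigma$ from a standard family. There is an absolute constant $b_1>0$ such that, whenever $\rho\le b_1$, some BP model with $R\le\sigma e^{1/\rho}$ and some $u'\in\operatorname{Ball}_\delta(u)$ satisfy
$$\Pr\big[V(u+c)-V(u'+c)\ge1/5\big]\ge b_1.$$

The three proofs are in Appendix C.

### 4.1 Caveats

The exponent $1/4$ is optimal for bounds that hold across all models. The examples in Theorem 2 have exponentially many actions and states, and their ratio $R/\sigma$ grows polynomially in $1/\rho$. We do not claim that the exponent is optimal when the size of the model or $R/\sigma$ is held fixed. We have not determined the exact dependence on $R$, or whether the exponent in Proposition 1 is optimal.

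Also, $\sigma$ measures the shock to a typical action. The largest of $|A|$ logit shocks is of order $\sigma\log|A|$. Our results compare the shocked model with its own neighbors, and do not say that its value is close to that of the unshocked model.

## Appendix A: Proofs for Section 3.1

For nonnegative functions $q,q'$ on $\Omega$ and a message $y$, define
$$S_b(y,q)=g_b(y)-\langle q(y+\epsilon y^2)\rangle,\qquad h(q,q')=\big\langle(\sqrt q-\sqrt{q'})^2\big\rangle^{1/2}.$$
Let $X$ and $Y$ be profiles with loads $L,L'$ and prices $q,q'$. Since $\log y\le y-1$,
$$q'-q-Pq(L'-L)=q'-q-2q\log\sqrt{q'/q}\ \ge\ (\sqrt{q'}-\sqrt q)^2.$$
Consequently,
$$J(Y)-J(X)\le\sum_b\big[S_b(y_b,q)-S_b(x_b,q)\big]-h(q,q')^2/P.\tag{A.1}$$

**Lemma 7.** Let $X$, with load $L$ and price $q$, be the maximizer for $F$ or for some $U_a$. Let $b$ be an action whose message is unconstrained, and put $m=q(1+2\epsilon x_b)$.

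1. The message $x_b$ maximizes $S_b(\cdot,q)$. Moreover, $g_b(x_b)=\langle mx_b\rangle$ and $S_b(x_b,q)=\epsilon\langle qx_b^2\rangle$.
2. For every message $y$ and $\gamma\downarrow0$,
$$\gamma g_b(y)\le g_b(x_b+\gamma y)-g_b(x_b)\le\gamma\langle my\rangle+O(\gamma^2).$$
3. If $x_b\ne0$, then $z_b(x_b)\le\delta$.
4. $L\le1+2\epsilon$ in every state.

*Proof.* Replace $x_b$ by $x_b+\gamma(y-x_b)$. Because $g_b$ is concave and the load is convex, $J$ rises by at least $\gamma[S_b(y,q)-S_b(x_b,q)]-o(\gamma)$. So $x_b$ maximizes $S_b(\cdot,q)$. Differentiating $S_b((1+\gamma)x_b,q)$ at $\gamma=0$ gives the two identities in part 1.

In part 2, the first inequality is the superadditivity of a concave homogeneous function. The second restates $S_b(x_b+\gamma y,q)\le S_b(x_b,q)$.

By part 1, $g_b(x_b)\ge0$. Since $v\le1$, this forces $\kappa(z_b(x_b))\le1$, which is part 3.

Suppose $L(\omega)>1+2\epsilon$. Then $q(\omega)>3+4R/\delta$, and $x_b(\omega)>0$ for some $b$. Lower $x_b(\omega)$ by $\gamma/\mu_0(\omega)$. Each difference $u_{b'}-u_b$ varies by at most $2R$ across states, so the shortfall rises by at most $2R\gamma/(\langle x_b\rangle-\gamma)$. By part 3, $\kappa'(z_b(x_b))\le2/\delta$. Hence $g_b$ falls by at most $\gamma(1+4R/\delta)+o(\gamma)$. The term $\langle q\rangle/P$ falls by at least $\gamma q(\omega)-o(\gamma)$. Thus $J$ rises for small $\gamma>0$, a contradiction. ∎

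*Proof of Lemma 2.* The first two claims follow from parts 3 and 4 of Lemma 7.

Take a type in $\operatorname{Ball}_\delta(u+c)$, and write an optimal policy for it as obedient recommendations $X$ with $\sum_ax_a=1$. At $s=2\delta$ no shortfall is positive. Also $L\le1+\epsilon$, so $q\le1$. Hence $\overline V_\delta(u+c)\le F(c,2\delta)+\epsilon$.

Next let $X$ be the maximizer at $s=-4\delta$. Recommend $a$ with probability $x_a(\omega)/(1+2\epsilon)$, and send an extra message with the remaining probability. This is feasible by Lemma 7(4). By Lemma 7(3), each recommended action beats every other action by at least $3\delta$, so it is the unique best reply of every type in the ball. Since $v\ge0$, we get $\underline V_\delta(u+c)\ge F(c,-4\delta)/(1+2\epsilon)$. As $\underline V_\delta\le1$,
$$\Gamma_\delta(u+c)\le3\epsilon+F(c,2\delta)-F(c,-4\delta).$$
All maximizers lie in the compact set $[0,2]^{A\times\Omega}$, and $\partial_sJ=\sum_a\langle x_a\rangle\kappa'(z_a(x_a))$ is jointly continuous. By the envelope theorem (Milgrom and Segal, 2002), $F$ is absolutely continuous in $s$ with derivative $\sum_a\lambda_ap_a$. ∎

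*Proof of Lemma 3.* Deleting $x_a$ from the maximizer lowers prices and forfeits $g_a(x_a)\le p_a$. Hence $\sum_a(F-U_a)\le2$.

If $\|c-c'\|_\infty\le\delta$, the maximizer for $c$ has shortfalls at most $3\delta$ under $c'$. So $F(c',s)\ge F(c,s)-24\|c-c'\|_\infty/\delta$, and $F$ is Lipschitz in $c$. Adding a constant to all shocks leaves $F$ unchanged, so $\sum_a\partial F/\partial c_a=0$ almost everywhere. Integration by parts against the exponential density gives
$$\mathbb E\,\frac{\partial F}{\partial c_a}=\mathbb E\big[F(c,s)-F(c^{a\to0},s)\big].$$
These expectations therefore sum to zero, and $\mathbb E\sum_aw_a=2\,\mathbb E\sum_a(F-U_a)\le4$. ∎

*Proof of Lemma 4.* Write $F_t,U_t,g_t,S_t$ for $F,U_a,g_a,S_a$ at $c_a=t$. Let $x_t$ be the message of $a$ in the maximizer for $F_t$, and $z_t$ its shortfall. By Lemma 7(4), $x_t\le2$. Let $q_t$ and $r_t$ be the prices of the maximizers for $F_t$ and $U_t$, respectively.

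As $t$ rises, $g_a$ weakly rises and every other $g_b$ weakly falls. So $U_t$ is nonincreasing, and $w=(F_0-U_T)+(F_T-U_T)$ is a sum of two nonnegative terms. Below, $t,t'\in[0,T]$.

*Step 1: prices stay close to $r_T$.* The maximizer for $U_T$ has objective value at least $U_T$ at $t$. Use it as $Y$ in (A.1) at $t$, taking for $X$ first the maximizer for $F_t$ and then the maximizer for $U_t$. By Lemma 7(1),
$$\epsilon\langle q_tx_t^2\rangle+h(q_t,r_T)^2/P\le F_t-U_T,\tag{A.2}$$
$$h(r_t,r_T)^2/P\le U_t-U_T\le F_0-U_T.\tag{A.3}$$
Combining (A.3) with (A.2) at $T$ gives $h(r_t,q_T)^2\le2Pw$.

*Step 2: $F_t$ stays close to $U_T$.* Apply (A.1) with $X$ the maximizer for $U_t$ and $Y$ the maximizer for $F_t$. This gives
$$F_t-U_t\le S_t(x_t,r_t)\le S_T(x_t,r_t).$$
For prices $q,r$ and a message $x\le2$, homogeneity gives
$$S_T(x,r)-2S_T(x/2,q)=\big\langle(q-r)x-\epsilon(r-q/2)x^2\big\rangle.$$
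Put $d=\sqrt q-\sqrt r$. Then $q-r=2d\sqrt r+d^2$ and $r-q/2\ge r/4-3d^2/2$. The integrand is therefore at most
$$2d\sqrt r\,x-\epsilon rx^2/4+5d^2\ \le\ 4d^2/\epsilon+5d^2\ \le\ 7d^2/\epsilon.$$
Take $x=x_t$, $r=r_t$ and $q=q_T$. Lemma 7(1) and (A.2) give $S_T(x_t/2,q_T)\le F_T-U_T$. Hence $F_t-U_t\le2(F_T-U_T)+14Pw/\epsilon$. Using the last inequality of (A.3) and $P/\epsilon\ge4$,
$$F_t-U_T\le D:=15Pw/\epsilon.$$

*Step 3: each message is affordable throughout $[0,T]$.* Put $m_t=q_t(1+2\epsilon x_t)$ and $y_t=\sqrt{q_t}\,x_t$, and now let $d=\sqrt{q_t}-\sqrt{q_{t'}}$. By (A.2) and Step 2, $\langle d^2\rangle\le4PD$ and $\langle y_t^2\rangle\le D/\epsilon\le PD$. Lemma 7(1) gives $g_{t'}(x_{t'})\ge\langle q_{t'}x_{t'}\rangle$. By the Cauchy–Schwarz inequality,
$$\langle m_tx_{t'}\rangle-g_{t'}(x_{t'})\le\big\langle d^2x_{t'}+2dy_{t'}+2\epsilon y_t(y_{t'}+dx_{t'})\big\rangle\le17PD=B.\tag{A.4}$$

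*Step 4: the two inequalities.* Let $t'<t$. We may assume that $x_t$ and $x_{t'}$ are nonzero. At $t$, the message $x_{t'}$ has shortfall $z_{t'}-(t-t')$. The shortfall of $x_t+\gamma x_{t'}$ is at most the average of $z_t$ and this number, with weights $p_t$ and $\gamma p_{t'}$. Expanding in $\gamma$, and then using the convexity of $\kappa$,
$$\begin{aligned}g_t(x_t+\gamma x_{t'})-g_t(x_t)&\ge\gamma\Big(\langle x_{t'}v_a\rangle-p_{t'}\big[\kappa(z_t)+\lambda_t(z_{t'}-(t-t')-z_t)\big]\Big)-o(\gamma)\\&\ge\gamma\big(g_{t'}(x_{t'})+\lambda_t(t-t')p_{t'}\big)-o(\gamma).\end{aligned}$$
Lemma 7(2) and (A.4) now give $\lambda_t(t-t')p_{t'}\le B$.

Finally, let $t\le T-1$ and $x_t\ne0$. Since $z_t\le\delta\le1$, the message $x_t$ incurs no penalty at $T$. By Lemma 7(2) and (A.4),
$$g_t(x_t)+p_t\kappa(z_t)=g_T(x_t)\le\langle m_Tx_t\rangle\le g_t(x_t)+B.$$
The second inequality of the lemma follows because $\kappa(z_t)=\delta^2\lambda_t^2/4$. ∎

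*Proof of Lemma 5.* Let $B'=B+\int_{I_T}p_t\,dt$. We may assume $B'>0$.

Where $p_t\le\delta B'$, we have $\lambda_tp_t\le2B'$. Where $p_t\ge B'/\delta^2$, Lemma 4 gives $\lambda_t\le2$. Each of these two sets contributes at most $2B'$ to the integral.

Split the rest of $I_T$ into $O(\log(2/\delta))$ measurable sets, on each of which $p_t$ varies by a factor of at most $2$. Let $E$ be one of them and $t_0=\inf E$. Apply Lemma 4 with $t'\in E$ tending to $t_0$, and use $\lambda_t\le2/\delta$. For $t\in E$ with $t>t_0$, we get
$$\lambda_tp_t\le2B'\min\{\delta^{-3},(t-t_0)^{-1}\}.$$
So $E$ contributes at most $2B'(1+3\log(1/\delta))$. ∎

## Appendix B: Proofs for Section 3.2

*Proof of Lemma 6.* Let $\mu$ be the posterior of a $j$-block, and subtract $M_2\mu(\Omega_j)$ from all expected utilities. Each $a_j^e$ then has utility at least $-1-M$. Each guard of $j$ has utility at most $-M_1\eta+M=-3M$. Every other action has utility at most $-M_2\gamma+M_1H+M\le-7M$. This proves part 1.

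If $a_j^e$ is a best reply at some $\mu$, comparison with $a_{j,f}$ gives $M_1(\mathbb E_\mu f-\eta)\le1+2M\le M_1\eta$. So $\mathbb E_\mu f\le2\eta$ for all $j$-tests and their convex combinations. Guards give the sender $0\le q$. Under the hypothesis of part 2, every best reply at every $\mu$ therefore gives her at most $\mathbb E_\mu q+2\eta$. Averaging over a policy proves part 2. ∎

The notation from here on is independent of Appendix A. We normalize $\sigma=1$ and use two properties of the standard families. First, $\Pr[|c_a|>t]\le2e^{-t}$. Second, the difference of two independent shocks has a continuous density, whose value $f_0$ at zero is positive.

*Proof of Theorem 2.* Let $\delta$ be small, and put
$$N=\lceil(6/\delta)^{3/4}\rceil,\qquad\theta=N^{-1/3},\qquad p=1+\tfrac1{4N}.$$
Then $6\theta\le N\delta\le7\theta$ and $\delta\le1/N$.

*Step 1: random signs.* For $s,z\in\{\pm1\}^N$ and $j\le N$, define the unit vector
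$$\mathbf a_s=\bigotimes_{i\le N}\big(\sqrt{1-\theta^2},\,s_i\theta\big).$$
Let $\mathbf b_{j,z}$ be $\mathbf a_z$ with its $j$-th factor replaced by $(0,1)$. With $r=\#\{i\ne j:z_i\ne s_i\}$,
$$\mathbf a_s\cdot\mathbf b_{j,z}=s_j\theta(1-2\theta^2)^r.$$
For a standard Gaussian vector $G$, put $\alpha_s=\operatorname{sign}(G\cdot\mathbf a_s)$ and $\beta_{j,z}=\operatorname{sign}(G\cdot\mathbf b_{j,z})$. These signs have mean zero, and Grothendieck's identity gives $\mathbb E[\alpha_s\beta_{j,z}]=\frac2\pi\arcsin(\mathbf a_s\cdot\mathbf b_{j,z})$. On $[0,1]$ we have $x/2\le\frac2\pi\arcsin x\le x$. Bernoulli's inequality and $\theta^3=1/N$ thus give
$$\theta/2-r/N\le s_j\,\mathbb E[\alpha_s\beta_{j,z}],\qquad|\mathbb E[\alpha_s\beta_{j,z}]|\le\theta.\tag{B.1}$$
Let $\zeta_j,\chi_j$, for $j\le N$, be further fair signs, independent of each other and of $G$.

*Step 2: states and utilities.* The state space has three regions. A measure $\nu$ gives each region mass one, and $\mu_0=\nu/3$. We write $\nu(f)=\int f\,d\nu$.

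- Region I consists of the $2N$ pairs $(i,e)$ with $i\le N$ and $e=\pm1$, equally weighted. Let $\Omega_j=\{(j,+),(j,-)\}$.
- Region II consists of two equally weighted states $d=\pm1$.
- Region III consists of the joint realizations of all the signs in Step 1 that have positive probability, weighted by these probabilities.

The sender's utility and two core utilities are as follows.

| | Region I | Region II | Region III |
|---|---|---|---|
| $v(a_j^e,\cdot)$ | $\mathbf 1_{(j,e)}$ | $0$ | $(1+e\chi_j)/2$ |
| $\tilde u(a_j^e,\cdot)$ | $0$ | $2ped/N$ | $0$ |
| $\tilde u'(a_j^e,\cdot)$ | $0$ | $2ped/N$ | $-\delta e\chi_j$ |

*Step 3: blocks.* The *small* $j$-blocks are $\mathbf 1_{(j,+)}$ and $\mathbf 1_{(j,-)}$. There is a *large* $j$-block $x(j,e,z,y)$ for each sign $e$, each $z\in\{\pm1\}^N$ and each $y\in[-1,1]$. On the three regions it equals, respectively,
$$\mathbf 1_{(j,e)}+\frac12\sum_{i\ne j}\mathbf 1_{(i,-z_i)},\qquad\frac{1+eyd}4,\qquad\frac12+\frac{e\beta_{j,z}+y\zeta_j+e\chi_j}6.$$
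A large block $x=x(j,e,z,y)$ is nonnegative, has $\nu(x)=p$, and satisfies
$$\nu\big(x\,v(a_j^e,\cdot)\big)=\frac13+\frac1{2N},\qquad\nu\big(x\,v(a_j^{-e},\cdot)\big)=\frac16.\tag{B.2}$$
The requirement on the posteriors of blocks holds with $\gamma=1/(5N)$.

*Step 4: prices and tests.* For $k\le N$, $s\in\{\pm1\}^N$ and $\tau\in[-1,1]$, define a price $q=q_{k,s,\tau}$. In Region I it is $2$ on $\Omega_k$, $1$ on $(i,s_i)$ for $i\ne k$, and $0$ elsewhere. In Region II it is $0$. In Region III,
$$q=\frac23-\frac\theta{36}+\frac{\alpha_s+\zeta_k+\tau\chi_k}6.$$
Then $q\ge0$ and
$$\nu(q)=\frac76+\frac3{2N}-\frac\theta{36}.\tag{B.3}$$
Call $\nu(xq)$ the cost of $x$. Region III contributes
$$\frac13-\frac\theta{72}+\frac{e\,\mathbb E[\alpha_s\beta_{j,z}]+\mathbf 1_{j=k}\,(y+e\tau)}{36}\tag{B.4}$$
to the cost of $x(j,e,z,y)$.

Put $\Delta^e=\tilde u'(a_k^e,\cdot)-\tilde u'(a_k^{-e},\cdot)+e\tau/N$, and define
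$$f_j=v(a_j^{s_j},\cdot)-q\quad(j\ne k),\qquad f_k^e=v(a_k^e,\cdot)-q+\frac N{36p}\Delta^e.$$
These functions are bounded by $H=3$ in absolute value and are affine in $\tau$. The $j$-tests are all such functions with subscript $j$, as $k$, $s$ and $e$ vary and $\tau=\pm1$. For $|\tau|\le1$ they are convex combinations of tests. We check that each has nonpositive integral against the blocks of its pair.

First let $j\ne k$. The function $f_j$ vanishes on $\Omega_j$, which handles the small blocks. A large block of sign $s_j$ costs at least $\frac1{2N}+\frac r{4N}$ in Region I. By (B.1), (B.2) and (B.4),
$$\nu(xf_j)\le-\frac r{4N}+\frac\theta{72}-\frac{\theta/2-r/N}{36}\le0.$$
A large block of sign $-s_j$ has $\nu(xf_j)\le\frac16-\frac13+O(\theta)<0$.

Now let $j=k$. On $\Omega_k$ we have $f_k^e\le1-2+\frac1{36}<0$. For $x=x(k,e',z,y)$,
$$\frac N{36p}\,\nu(x\Delta^e)=\frac{ee'y+e\tau}{36}-ee'\,\frac{N\delta}{108p}.$$
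If $e'=e$, the terms in $y+e\tau$ cancel against those of (B.4). The Region I cost is at least $1/N$, so
$$\nu(xf_k^e)\le\frac\theta{72}+\frac\theta{36}-\frac{N\delta}{108p}\le0,$$
because $N\delta\ge6\theta$ and $p\le5/4$. If $e'=-e$, then $\nu(xf_k^e)\le\frac16-\frac13+\frac4{36}+O(\theta)<0$.

Add guards with $M=N$ and $\eta=1/N$. Let $u$ and $u'$ be the types built from the cores $\tilde u$ and $\tilde u'$, using the same guards. Then $\|u-u'\|_\infty=\delta$ and $R=O(N^3)\le\delta^{-3}$. There are $O(N^22^N)$ actions.

*Step 5: the event.* Let $t_j=c_{a_j^+}-c_{a_j^-}$ and $s_j=\operatorname{sign}t_j$. Consider the event that $\|c\|_\infty\le N$, some $k$ has $|t_k|\le1/N$, and $|t_j|>5/N$ for all $j\ne k$. The first condition fails with probability $O(N^2(2/e)^N)$. So the probability of the event tends to $2f_0e^{-10f_0}>0$ as $\delta\to0$.

Fix $c$ in this event and put $\tau=Nt_k$. For $j\ne k$, the action $a_j^{s_j}$ strictly dominates $a_j^{-s_j}$ for both $u+c$ and $u'+c$.

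*Step 6: the value at $u+c$.* The sender uses the two large blocks $x(k,e,s,-e\tau)$ for $e=\pm1$, the small blocks $\mathbf 1_{(i,s_i)}$ for $i\ne k$, and a residual message. These blocks sum to $1$ in Regions I and III and to at most $1$ in Region II, so this is a policy.

At the posterior of $x(k,e,s,y)$, the advantage of $a_k^e$ over $a_k^{-e}$ is $(y+e\tau)/N$, which is zero for $y=-e\tau$. By Lemma 6(1), $a_k^e$ is a best reply at its block. Likewise $a_i^{s_i}$ is a best reply at $\mathbf 1_{(i,s_i)}$. By (B.2),
$$V(u+c)\ge\frac13\Big(\frac23+\frac1N+\frac{N-1}{2N}\Big)\ge\frac7{18}.$$

*Step 7: the value at $u'+c$.* For $j\ne k$, only $a_j^{s_j}$ can be a best reply. If $a_k^e$ is a best reply at $\mu$, then $\mathbb E_\mu\Delta^e\ge0$. So $q_{k,s,\tau}$ satisfies the hypothesis of Lemma 6(2), with the functions $f_j$ and $f_k^e$. By (B.3),
$$V(u'+c)\le\frac7{18}-\frac\theta{108}+\frac3N.$$
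For small $\delta$, the two values differ by at least $\theta/200$, which is of order $\delta^{1/4}$. ∎

## Appendix C: Proofs for Section 4

We again normalize $\sigma=1$.

*Proof of Corollary 1.* Let $\varphi$ be the standard normal density and $b=\sqrt{2\log|A|}\ge1$. Put $\psi(t)=\varphi(t)$ for $t\le b$, and $\psi(t)=\varphi(b)e^{-b(t-b)}$ for $t>b$. Then $\psi\ge\varphi$ and $\psi'\ge-b\psi$. Also,
$$K:=\int\psi\le1+\varphi(b)/b\le1+1/|A|.$$
Independent shocks with density $\psi/K$ form a $(1/b)$-shock. The joint Gaussian density is at most $K^{|A|}\le e$ times their joint density. If $\delta\le1/b$, apply Theorem 1 to these shocks. Otherwise the claim follows from $\Gamma_\delta\le1$. ∎

*Proof of Proposition 1.* We shift the receiver's utility along the sender's, as GHS do with the opposite sign in their necessity proof. Condition on $\xi$, so that the shocks are standard exponentials, and let $k=2\sqrt\delta$.

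Independently of $c$ and across actions, *keep* $a$ with probability $e^{-kv_a}$. If $a$ is kept, set $c'_a=c_a+kv_a$. Otherwise draw $c'_a$ from the exponential law conditioned on $[0,kv_a)$. By memorylessness, $c'$ has the same law as $c$. Also $c'_a\le c_a+kv_a$ for all $a$.

Given $c$, take a type and a finitely supported policy attaining $\overline V_\delta(u+c)$. Let $\mu$ be one of its posteriors and $a$ the action induced there. Suppose that $a$ is kept, and that $b$ is a best reply at $\mu$ for some type in $\operatorname{Ball}_\delta(u+c')$. Then
$$\mathbb E_\mu u_b+c_b+kv_b\ \ge\ \mathbb E_\mu u_a+c_a+kv_a-2\delta\ \ge\ \mathbb E_\mu u_b+c_b+kv_a-4\delta.$$
So $v_b\ge v_a-4\delta/k$. Each action is kept with probability at least $1-k$, and $v\ge0$. Hence
$$\mathbb E\big[\underline V_\delta(u+c')\mid c\big]\ge\overline V_\delta(u+c)-k-4\delta/k.$$
Taking expectations gives $\mathbb E\Gamma_\delta\le4\sqrt\delta$. ∎

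*Proof of Proposition 2.* Let $N=\lceil1/\delta\rceil$ and $\Omega=\{\pm1\}^N\cup\{1,\dots,N\}$. Let $\nu$ be the uniform probability measure on each of the two parts, let $\mu_0=\nu/2$, and let $\Omega_j=\{j\}$. The utility $v(a_j^e,\omega)$ is $1$ if $\omega$ lies in the cube and $\omega_j=e$, and is $0$ otherwise. The cores are $\tilde u=\delta v$ and $\tilde u'=0$.

The $j$-blocks are $x(j,e)=v(a_j^e,\cdot)+\frac12\mathbf 1_{\{j\}}$, so we may take $\gamma=1/(N+1)$. For $s\in\{\pm1\}^N$, let $q_s=2^{N-1}\mathbf 1_{\{s\}}$. The $j$-tests are the functions $v(a_j^{s_j},\cdot)-q_s$. Each integrates to zero against both $j$-blocks. Add guards with $H=2^N$, $M=N$ and $\eta=1/40$. The resulting types satisfy $\|u-u'\|_\infty=\delta$, and $R=O(N^22^N)\le e^{1/\delta}$ for small $\delta$.

Define $t_j$ and $s_j$ as in Step 5 of Appendix B. With probability tending to $1-e^{-f_0}$, we have $\|c\|_\infty\le N$, all $t_j\ne0$, and $|t_k|\le\delta/2$ for some $k$. Fix such a $c$.

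For $u+c$, the advantage of $a_k^e$ over $a_k^{-e}$ at the posterior of $x(k,e)$ is $\delta N/(N+1)+et_k\ge0$. By Lemma 6(1), sending both $k$-blocks gives $V(u+c)\ge1/2$.

For $u'+c$, only $a_j^{s_j}$ can be a best reply in pair $j$. Lemma 6(2) gives $V(u'+c)\le\langle q_s\rangle+1/20=3/10$. ∎
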